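# On the Polynomial Complexity of L-BFGS with Stochastic Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing global rates for L-BFGS rest on uniform eigenvalue bounds for its inverse Hessian approximations, and these deteriorate exponentially with the memory $m$. We replace the upper eigenvalue bound by a self-correction inequality that survives the deletion of old curvature pairs. For stochastic L-BFGS with momentum and a scalar cap on the learning rate, it gives linear convergence to a neighborhood of the solution, with constants that are dimension-free and polynomial in $m$ and the condition numbers. With error feedback, the leading noise term is that of SGD, in both the strongly convex and the nonconvex case. The plain constant-rate method admits no polynomial bound: it can diverge on quadratics unless its learning rate is exponentially small. Finally, unmodified deterministic L-BFGS with a Wolfe line search needs $O(m\kappa^{3/2}\log(1/\epsilon))$ iterations under the usual scaling, and $O(m\kappa\log(1/\epsilon))$ under a fixed scaling.

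## 1 Introduction

This paper is about minimizing an average of $n\ge2$ smooth functions,

$$\min_{w\in\mathbb R^d}\ F(w)=\frac1n\sum_{i=1}^n f_i(w),$$

by iterations of the form

$$w_{k+1}=w_k-\alpha_kH_kv_k. \tag{1}$$

Here $v_k$ is built from batch gradients, and $H_k$ is the L-BFGS matrix [2, 3] determined by the last $m$ curvature pairs $(s_i,y_i)$.

Liu, Rong, Takáč and Huang [1] take $y_k=\mathcal B_ks_k$, where $\mathcal B_k$ is a batch Hessian or Fisher matrix with spectrum in $[\hat\lambda,\hat\Lambda]$ (see also [4]). They prove that $\mu_1I\preceq H_k\preceq\mu_2I$ and deduce that, with a constant learning rate, (1) converges linearly to a neighborhood of the minimizer. The resulting iteration count is proportional to $M^2$, where $M=\mu_2/\mu_1$. Their estimate of $M$ is exponential in $d+m$.

The analyses in [2, 4–7] follow the same route. Gower, Goldfarb and Richtárik [8] and Zhao, Haskell and Tan [9] removed the dimension. With $\hat\kappa=\hat\Lambda/\hat\lambda$ and the usual scaling of the initial matrix, [9, Lemma 4] gives

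$$M\le (m+1)\,\hat\kappa^{\,m+2}/(\hat\kappa-1). \tag{2}$$

The recent dimension-free bound of Li [10] is also exponential in $m$. We know of no earlier global complexity bound for L-BFGS directions on general strongly convex functions that is polynomial in both $m$ and the condition number.

Full-memory BFGS is better understood. Powell [11] and Byrd and Nocedal [12] showed that it corrects itself: a poor direction lowers a trace–determinant potential, so poor directions cannot be too frequent. This idea gives explicit rates for strongly convex [13] and convex [14] functions, and it underlies the stochastic method of Curtis [15]. For L-BFGS the potential does not telescope, because $H_{k+1}$ is not an update of $H_k$. We construct one auxiliary sequence of matrices that dominates all the $H_k$ and whose determinants do telescope.

**Our contributions.**

- We prove a self-correction inequality for L-BFGS that holds for arbitrary curvature pairs (Lemmas 1 and 2).
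- We improve the main theorem of [1]. With momentum and a cap on $\alpha_k$, the ratio $M$ is replaced by a constant $Q$ that is linear in $m$ (Theorem 1). In the setting of (2), $Q=2(m+1)\hat\kappa^2$.
- With error feedback, $Q$ disappears from the leading noise term (Theorems 2 and 3). Variance reduction then gives linear convergence to the minimizer at polynomial cost (Corollary 1).
- We show that some change to the iteration analyzed in [1] is necessary, since its worst-case complexity is $\hat\kappa^{\Omega(m)}$ (Theorem 4).
- We give polynomial bounds for classical line-search L-BFGS with no change to the method (Theorem 5).

## 2 The Algorithm

We first recall the L-BFGS matrix and then describe the stochastic iteration. Norms are Euclidean or spectral, and $m\ge1$.

### 2.1 Limited-memory BFGS

A pair with $y_i^Ts_i>0$ defines an update map and a scalar,

$$U_i(H)=\Big(I-\frac{s_iy_i^T}{y_i^Ts_i}\Big)H\Big(I-\frac{y_is_i^T}{y_i^Ts_i}\Big)+\frac{s_is_i^T}{y_i^Ts_i},\qquad \ell_i=\frac{\|y_i\|^2}{y_i^Ts_i}. \tag{3}$$

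Given a symmetric positive definite initial matrix $H_k^0$, the L-BFGS matrix is

$$H_k=U_{k-1}\circ\cdots\circ U_{\max\{0,k-m\}}(H_k^0). \tag{4}$$

The two-loop recursion [3] computes $H_kv$ with $O(md)$ operations and one product with $H_k^0$. By the *usual scaling* we mean $H_k^0=I/\ell_{k-1}$.

### 2.2 Stochastic L-BFGS with a Capped Learning Rate

Let $\Sigma$ be an upper bound on $\|H_k^0\|$. For a nominal learning rate $\alpha>0$, put $\eta=\alpha\Sigma$.

> **Algorithm 1.** For $k=0,1,\dots$:
>
> 1. Draw a batch $S_k$ of size $b$ and compute $g_k=\nabla F^{S_k}(w_k)=\frac1b\sum_{i\in S_k}\nabla f_i(w_k)$.
> 2. Form $v_k$ by rule (M) or rule (E) below.
> 3. Choose $H_k^0$ and compute $H_kv_k$.
> 4. Set $\displaystyle \alpha_k=\alpha\min\Big\{1,\ \Sigma\,\frac{v_k^TH_kv_k}{\|H_kv_k\|^2}\Big\}$, $\ s_k=-\alpha_kH_kv_k$ and $w_{k+1}=w_k+s_k$.
> 5. Store $(s_k,y_k)$ with $y_k=\mathcal B_ks_k$, keeping the last $m$ stored pairs.
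>
> If $v_k=0$, set $s_k=0$ and store nothing.

The cap costs two inner products and does not alter the direction. It is inactive whenever $H_k\preceq\Sigma I$.

### 2.3 Implementation Details

**Momentum and error feedback.** The two rules for $v_k$ are

$$v_0=g_0,\qquad v_k=(1-\theta)v_{k-1}+\theta g_k,\qquad 0<\theta\le1, \tag{M}$$

$$r_0=0,\qquad v_k=g_k+r_k,\qquad r_{k+1}=v_k+s_k/\eta. \tag{E}$$

Up to bias correction, (M) is the momentum used in the experiments of [1], whose theory treats $\theta=1$. Rule (E) is the error feedback of compressed gradient methods [17, 18], with the L-BFGS step in the role of the compressor.

**Initialization.** We allow $H_k^0$ to depend on the current batch. The ADAM preconditioner [21] proposed in [1] is therefore admissible whenever its entries stay in a fixed interval $[\sigma,\Sigma]$.

**Positive definiteness.** All we use about the stored pairs is that, for some $0<\hat\lambda\le\hat\Lambda$,

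$$y_k^Ts_k\ge\hat\lambda\|s_k\|^2,\qquad \|y_k\|^2\le\hat\Lambda\,y_k^Ts_k. \tag{5}$$

This holds if $\hat\lambda I\preceq\mathcal B_k\preceq\hat\Lambda I$. If $\mathcal B_k$ is indefinite with $\|\mathcal B_k\|\le\Lambda$, fix $\hat\lambda\in(0,\Lambda]$ and replace $y_k$ by $\hat\lambda s_k$ whenever the first inequality fails. Then (5) holds with $\hat\Lambda=\Lambda^2/\hat\lambda$. We do not skip such pairs, as [1] does, because our argument needs a pair for every step.

## 3 Convergence Analysis

The stochastic upper bounds share the following conditions on the algorithm. Proofs are in Appendix B.

**Assumption 1.**

- **A.** Every stored pair satisfies (5).
- **B.** $\sigma I\preceq H_k^0\preceq\Sigma I$, where $\sigma>0$ and $\Sigma\ge1/\hat\Lambda$.
- **C.** The batches are independent uniformly random subsets of size $b$, and $H_k^0$ and $y_k$ are determined by $S_0,\dots,S_k$.

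The requirement $\Sigma\ge1/\hat\Lambda$ can always be met by enlarging $\Sigma$. Define

$$Q=2\hat\kappa\,\Sigma\,(\sigma^{-1}+m\hat\Lambda).$$

For $H_k^0=I/\hat\Lambda$ we have $Q=2(m+1)\hat\kappa$. For the usual scaling we may take $\sigma=1/\hat\Lambda$ and $\Sigma=1/\hat\lambda$, which gives $Q=2(m+1)\hat\kappa^2$.

Our main tool concerns the matrices (4) alone.

**Lemma 1 (Envelope).** *Let $(s_i,y_i)_{i\ge0}$ be any pairs with $y_i^Ts_i>0$. Fix $\tau>0$ and $j\ge0$, and put $j_0=\max\{0,j-m\}$. There are symmetric matrices $G_i\succeq\tau I$, $i\ge j_0$, such that*

$$H_i\preceq\max\{1,\|H_i^0\|/\tau\}\,G_i\qquad\text{for all } i\ge j, \tag{6}$$

$$\prod_{i=j_0}^{k-1}(1+\tau\ell_i)\,\frac{s_i^TG_i^{-1}s_i}{y_i^Ts_i}\ \ge\ 1\qquad\text{for all } k\ge j_0. \tag{7}$$

We measure the quality of step $k$ by $c_k=-v_k^Ts_k/(\eta\|v_k\|^2)$, with $c_k=1$ if $v_k=0$. When the cap is active, $c_k$ is the squared cosine of the angle between $v_k$ and $H_kv_k$. The next lemma bounds the average quality over every time interval and along every sample path.

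**Lemma 2 (Self-correction).** *Under Assumptions 1A–B, and for any vectors $v_k$, we have $0<c_k\le1$, $\ \|s_k\|^2\le-\eta\,v_k^Ts_k$, and*

$$\sum_{i=j}^{k-1}c_i\ \ge\ \frac{k-j}{Q}-\frac12\qquad\text{for all }0\le j\le k. \tag{8}$$

### 3.1 Strongly Convex Case

**Assumption 2.** Each $f_i$ is convex and $\Lambda$-smooth, and $F$ is $\lambda$-strongly convex.

Let $w_*$ be the minimizer, $F^*=F(w_*)$, $\phi_k=F(w_k)-F^*$ and $\kappa=\Lambda/\lambda$. As in [1], put

$$\beta=\frac{n-b}{b(n-1)}\le\frac1b,\qquad N=\frac2n\sum_{i=1}^n\|\nabla f_i(w_*)\|^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with rule (M), where $128\,\beta\kappa Q\,\theta\le1$ and $\eta\le\theta/(4\Lambda)$. Then for all $k\ge0$,*

$$\mathbb E[F(w_k)-F^*]\le\Big(1-\frac{\eta\lambda}{8Q}\Big)^k\Big(4\phi_0+\frac{\beta N}{2\Lambda}\Big)+\frac{17\,\theta\,Q\,\beta N}{\lambda}.$$

Every batch size is allowed, and no bound on the stochastic gradients is assumed. With $\theta=4\Lambda\eta$, the neighborhood is proportional to $\alpha$, as in [1]. If $128\beta\kappa Q\le1$, one may take $\theta=1$, and the cap is then the only change to the iteration of [1].

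Error feedback reduces the effect of the noise further.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with rule (E) and $\eta\le1/(30\Lambda Q)$. Let $\bar w_K$ be the average of $w_0,\dots,w_{K-1}$ with weights proportional to $(1-\eta\lambda/2)^{-k}$. Then for all $K\ge1$,*

$$\mathbb E[F(\bar w_K)-F^*]\le\frac{2\phi_0}{e^{\eta\lambda K/2}-1}+2\big(\eta+42\Lambda Q^2\eta^2\big)\beta N.$$

The SVRG estimator [19] removes the neighborhood.

**Corollary 1.** *In Theorem 2 take $\eta=1/(30\Lambda Q)$ and $K=\lceil200\kappa Q\rceil$, and replace $g_k$ by $\nabla F^{S_k}(w_k)-\nabla F^{S_k}(w_0)+\nabla F(w_0)$. Then $\mathbb E[F(\bar w_K)-F^*]\le\frac34\phi_0$. Restarting repeatedly from $\bar w_K$ with $b=1$ therefore reaches expected accuracy $\epsilon$ with $O((n+\kappa Q)\log(\phi_0/\epsilon))$ component gradients and curvature products.*

The table lists the cost of expected accuracy $\epsilon$, up to constants and a logarithm. Each entry uses the largest admissible parameters for which the noise term is $O(\epsilon)$.

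| Result | Cost |
|---|---|
| Liu et al. [1] | $\kappa M^2+\kappa M^2\big(\beta\kappa+\frac{N}{\lambda\epsilon}\big)$ iterations |
| Theorem 1 | $\kappa Q+\kappa Q^2\big(\beta\kappa+\frac{\beta N}{\lambda\epsilon}\big)$ iterations |
| Theorem 2 | $\kappa Q+Q\sqrt{\frac{\kappa\beta N}{\lambda\epsilon}}+\frac{\beta N}{\lambda\epsilon}$ iterations |
| Zhao et al. [9], for components with equal constants | $n+\kappa M$ gradients |
| Corollary 1 | $n+\kappa Q$ gradients |

Under the usual scaling, the bound (2) on $M$ has order $m\hat\kappa^{m+1}$, while $Q$ has order $m\hat\kappa^2$. The term $\beta N/(\lambda\epsilon)$ in Theorem 2 is the noise term of mini-batch SGD.

### 3.2 Nonconvex Case

We use the conditions on the objective from [1].

**Assumption 3.** $F$ is $\Lambda$-smooth and bounded below by $\hat F$. There are $\gamma,\nu\ge0$ such that $\mathbb E\|\nabla F^S(w)\|^2\le\gamma^2+\nu\|\nabla F(w)\|^2$ for all $w$.

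**Theorem 3.** *Let Assumptions 1 and 3 hold. Run Algorithm 1 with rule (E), and suppose that $h=\Lambda\eta+14\Lambda^2Q^2\eta^2$ satisfies $2\nu h\le1$. Then for all $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w_k)\|^2\le\frac{4(F(w_0)-\hat F)}{\eta K}+2h\gamma^2.$$

For $\eta$ of order $K^{-1/2}$, the constant $Q$ enters only at order $1/K$.

### 3.3 Constant Learning Rates

The method LBFGS-H analyzed in [1] is (1) with $v_k=g_k$, $\alpha_k=\alpha$ and $y_k=\nabla^2F^{S_k}(w_k)s_k$. No analysis can remove the exponential dependence on $m$ from its guarantee.

**Theorem 4.** *Let $m\ge5$, $\rho\ge25m^2$ and $\alpha\ge\rho^{-m}$. There are a starting point and at most $2m+1$ quadratics $f_i(w)=\frac12w^TA_iw$, with $\rho^{-3}I\preceq A_i\preceq\rho^3I$, for which LBFGS-H with $b=1$ and $H_k^0=I$ satisfies*

$$\limsup_{k\to\infty}\ \mathbb E[F(w_k)-F^*]=\infty.$$

This class of problems satisfies the assumptions of [1] with $\hat\kappa=\rho^6$ and $N=0$. A learning rate that is safe on the whole class must be below $\hat\kappa^{-m/6}$. With such a rate, halving the gap for $f_i(w)=w^2/2$ takes $\Omega(\hat\kappa^{m/6})$ iterations. Theorem 1 applies to the same class with $Q=2\rho^6(1+m\rho^3)$.

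Like the theorem of [1], this is a statement about expectations. The divergence in our main construction is caused by rare sequences of batches.

### 3.4 Full-Batch Case

Lemma 1 also applies to classical L-BFGS. There $v_k=\nabla F(w_k)$, $s_k=w_{k+1}-w_k$ and $y_k=v_{k+1}-v_k$, and $\alpha_k>0$ is any step satisfying the Wolfe conditions

$$F(w_{k+1})\le F(w_k)+\delta_1v_k^Ts_k,\qquad v_{k+1}^Ts_k\ge\delta_2v_k^Ts_k,\qquad0<\delta_1<\delta_2<1.$$

The method stops if $v_k=0$. Put $\delta=\delta_1(1-\delta_2)<\frac14$.

**Theorem 5.** *Let $F$ be convex and $\Lambda$-smooth, and suppose it has a minimizer.*

*(i) Suppose $\sigma I\preceq H_k^0\preceq\Sigma I$ with $\sigma>0$, and put $C=(\sigma^{-1}+m\Lambda)(1+\Sigma\Lambda)$. If every point of the initial sublevel set is within distance $D$ of a minimizer, then $\phi_k\le CD^2/(\delta k)$. If $F$ is $\lambda$-strongly convex, then $\phi_k\le e^{-2\delta\lambda k/C}\phi_0$.*

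*(ii) Suppose $F$ is $\lambda$-strongly convex, $H_0^0\succ0$ is arbitrary, and the usual scaling is used for $k\ge1$. Then*

$$\phi_k\le2\exp\Big(-\frac{\delta\,k}{(m+1)\kappa^{3/2}}\Big)\phi_0.$$

For $H_k^0=I/\Lambda$ we have $C=2(m+1)\Lambda$. The iteration counts in (i) are then within a factor $O(m)$ of those proved for full-memory BFGS in [13, Corollary 4.2] and [14, Theorem 3.1].

## 4 Conclusion

L-BFGS corrects itself even though it discards old pairs. This yields polynomial complexity for the classical line-search method and for stochastic versions with a capped learning rate, whereas the plain constant-rate method has exponential worst-case complexity.

Our results are worst-case guarantees, and they do not show that L-BFGS is faster than gradient methods. We do not know whether the factor $m$ in $Q$, or the exponent $3/2$ in Theorem 5, is necessary.

## References

[1] J. Liu, Y. Rong, M. Takáč, J. Huang. On the acceleration of L-BFGS with second-order information and stochastic batches. arXiv:1807.05328, 2018.

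[2] D. C. Liu, J. Nocedal. On the limited memory BFGS method for large scale optimization. *Math. Program.* 45, 1989.

[3] J. Nocedal, S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[4] R. H. Byrd, S. L. Hansen, J. Nocedal, Y. Singer. A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.* 26, 2016.

[5] A. Mokhtari, A. Ribeiro. Global convergence of online limited memory BFGS. *JMLR* 16, 2015.

[6] A. S. Berahas, J. Nocedal, M. Takáč. A multi-batch L-BFGS method for machine learning. *NIPS*, 2016.

[7] P. Moritz, R. Nishihara, M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*, 2016.

[8] R. M. Gower, D. Goldfarb, P. Richtárik. Stochastic block BFGS: squeezing more curvature out of data. *ICML*, 2016.

[9] R. Zhao, W. B. Haskell, V. Y. F. Tan. Stochastic L-BFGS: improved convergence rates and practical acceleration strategies. arXiv:1704.00116, 2017.

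[10] D. Li. Two-Sided L-BFGS: safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems. arXiv:2612.36017, 2026.

[11] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM-AMS Proceedings* 9, 1976.

[12] R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.

[13] Q. Jin, R. Jiang, A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. *NeurIPS*, 2024; arXiv:2404.16731.

[14] L. Ding, Q. Jin, J. Yang, B. Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[15] F. E. Curtis. A self-correcting variable-metric algorithm for stochastic optimization. *ICML*, 2016.

[16] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

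[17] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[18] S. U. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. *JMLR* 21, 2020.

[19] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[20] J. Konečný, J. Liu, P. Richtárik, M. Takáč. Mini-batch semi-stochastic gradient descent in the proximal setting. *IEEE J. Sel. Top. Signal Process.* 10, 2016.

[21] D. P. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

## Appendix A: Auxiliary Lemmas

Lemmas 3 and 4 are known. Lemma 5 is proved in B.3.

**Lemma 3 ([3, Chapter 6]).** *If $H\succ0$, $B=H^{-1}$ and $y_i^Ts_i>0$, then $U_i(H)\succ0$ and*

$$U_i(H)^{-1}=B-\frac{Bs_is_i^TB}{s_i^TBs_i}+\frac{y_iy_i^T}{y_i^Ts_i},\qquad \det U_i(H)=\frac{s_i^TBs_i}{y_i^Ts_i}\det H. \tag{9}$$

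Each update thus raises $\|H^{-1}\|$ by at most $\ell_i$. As in [8, 9], if $H_k^0\succeq\sigma I$ and all $\ell_i\le\hat\Lambda$, it follows that

$$H_k\succeq\mu_1I,\qquad\mu_1=(\sigma^{-1}+m\hat\Lambda)^{-1}. \tag{10}$$

**Lemma 4 ([20, Lemma 4] and [19]).** *For vectors $a_1,\dots,a_n$ with mean $\bar a$ and a uniformly random subset $S$ of size $b$,*

$$\mathbb E\Big\|\frac1b\sum_{i\in S}a_i-\bar a\Big\|^2\le\frac\beta n\sum_{i=1}^n\|a_i\|^2.$$

*Under Assumption 2, $\ \frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le2\Lambda(F(w)-F^*)$.*

Write $\mathbb E_k$ for expectation given $S_0,\dots,S_{k-1}$. Under Assumption 2, Lemma 4 and $\|\nabla F(w_k)\|^2\le2\Lambda\phi_k$ give

$$\mathbb E_k\|g_k-\nabla F(w_k)\|^2\le\beta(4\Lambda\phi_k+N),\qquad \mathbb E_k\|g_k\|^2\le6\Lambda\phi_k+\beta N. \tag{11}$$

**Lemma 5.** *Let Assumptions 1A–B hold and use rule (E). If positive weights satisfy $\omega_{k+1}\le e^{1/(4Q)}\omega_k$, then on every sample path*

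$$\sum_{k<K}\omega_k\|r_k\|^2\le14Q^2\sum_{k<K}\omega_k\|g_k\|^2.$$

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Set $G_{j_0}=\tau I$. Obtain $G_{i+1}$ from $U_i(G_i)$ by raising every eigenvalue below $\tau$ to $\tau$ and keeping the eigenvectors. Then

$$G_{i+1}\succeq U_i(G_i),\qquad G_{i+1}\succeq\tau I.$$

*Domination.* By (3), each $U_i$ preserves the semidefinite order, and $U_i(cH)\preceq c\,U_i(H)$ for $c\ge1$. Fix $i\ge j$. Put $l=\max\{0,i-m\}\ge j_0$ and $c=\max\{1,\|H_i^0\|/\tau\}$. Then $H_i^0\preceq c\tau I\preceq cG_l$. Applying $U_l,\dots,U_{i-1}$ in turn gives $H_i\preceq cG_i$, which is (6).

*Determinants.* By (9) and $G_i\succeq\tau I$,

$$U_i(G_i)^{-1}\preceq\tau^{-1}I+\frac{y_iy_i^T}{y_i^Ts_i}.$$

The right side has $d-1$ eigenvalues equal to $\tau^{-1}$ and one equal to $\tau^{-1}+\ell_i$. By Weyl's monotonicity theorem, at most one eigenvalue of $U_i(G_i)$ is below $\tau$, and it is at least $\tau/(1+\tau\ell_i)$. Therefore

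$$\det G_{i+1}\le(1+\tau\ell_i)\det U_i(G_i)=(1+\tau\ell_i)\frac{s_i^TG_i^{-1}s_i}{y_i^Ts_i}\det G_i.$$

Multiplying these inequalities and using $\det G_k\ge\tau^d=\det G_{j_0}$ gives (7). ∎

### B.2 Proof of Lemma 2

An iteration with $v_i=0$ leaves the memory unchanged and contributes $c_i=1\ge1/Q$. We may therefore delete such iterations and renumber.

The definition of $\alpha_i$ gives

$$\|s_i\|^2=\alpha_i^2\|H_iv_i\|^2\le\eta\,\alpha_iv_i^TH_iv_i=-\eta\,v_i^Ts_i.$$

Hence $\|s_i\|\le\eta\|v_i\|$ and $0<c_i\le1$.

Apply Lemma 1 with $\tau=\Sigma$. Let $a_i$ be the $i$-th factor in (7), and put $q_i=s_i^TG_i^{-1}s_i/\|s_i\|^2\le1/\Sigma$. By (5) and $\Sigma\hat\Lambda\ge1$,

$$a_i\le2\hat\kappa\Sigma\,q_i\le2\hat\kappa.$$

For $i\ge j$, (6) gives $G_i^{-1}\preceq H_i^{-1}$. Since $s_i$ is parallel to $H_iv_i$, (10) yields

$$c_i=\frac{v_i^TH_iv_i}{\|v_i\|^2}\,\min\Big\{\frac1\Sigma,\ \frac{s_i^TH_i^{-1}s_i}{\|s_i\|^2}\Big\}\ge\mu_1q_i.$$

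As $Q=2\hat\kappa\Sigma/\mu_1$, we get $a_i\le Qc_i$ for $i\ge j$. At most $m$ indices lie in $[j_0,j)$, so (7) implies $\prod_{i=j}^{k-1}(Qc_i)\ge(2\hat\kappa)^{-m}$. Using $x\ge1+\ln x$,

$$Q\sum_{i=j}^{k-1}c_i\ge k-j-m\ln(2\hat\kappa).$$

Finally $m\ln(2\hat\kappa)\le m\hat\kappa\le Q/2$, which proves (8). ∎

### B.3 Proof of Lemma 5

By Lemma 2,

$$\|r_{k+1}\|^2=\|v_k\|^2+\frac2\eta v_k^Ts_k+\frac{\|s_k\|^2}{\eta^2}\le(1-c_k)\|v_k\|^2.$$

So $\|r_{k+1}\|\le e^{-c_k/2}(\|r_k\|+\|g_k\|)$. Unrolling this and applying (8) gives

$$\|r_k\|\le e^{1/4}\sum_{j<k}e^{-(k-j)/(2Q)}\|g_j\|.$$

Note that $\sum_{t\ge1}e^{-t/x}\le x$ for $x>0$. By Cauchy–Schwarz and the condition on the weights,

$$\omega_k\|r_k\|^2\le2e^{1/2}Q\sum_{j<k}e^{-(k-j)/(4Q)}\omega_j\|g_j\|^2.$$

Summing over $k<K$ gives the claim, because $8e^{1/2}<14$. ∎

### B.4 Proof of Theorem 1

Put $\xi_k=v_k-\nabla F(w_k)$, $a=\eta\lambda/4$ and $u=a/Q$. Then $u\le a\le\theta/16$.

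*Descent.* Smoothness, Young's inequality and $\Lambda\le1/(4\eta)$ give

$$\phi_{k+1}\le\phi_k+v_k^Ts_k-\xi_k^Ts_k+\frac\Lambda2\|s_k\|^2\le\phi_k+v_k^Ts_k+\frac5{8\eta}\|s_k\|^2+\frac\eta2\|\xi_k\|^2.$$

By Lemma 2, $v_k^Ts_k\le-\frac3{4\eta}\|s_k\|^2-\frac\eta4c_k\|v_k\|^2$. Also

$$\|v_k\|^2\ge\tfrac12\|\nabla F(w_k)\|^2-\|\xi_k\|^2\ge\lambda\phi_k-\|\xi_k\|^2.$$

Since $c_k\le1$, we obtain

$$\phi_{k+1}\le(1-ac_k)\phi_k-\frac{\|s_k\|^2}{8\eta}+\frac{3\eta}4\|\xi_k\|^2. \tag{12}$$

*Averaging the contraction.* The factor $c_k$ is random and correlated with $\phi_k$, so we remove it before taking expectations. Track the accumulated shortfall by the Lindley recursion

$$z_0=0,\qquad z_{k+1}=\max\{0,\ z_k+1/Q-c_k\}.$$

By induction $z_k=\max_{j\le k}\sum_{i=j}^{k-1}(1/Q-c_i)$, so (8) gives $0\le z_k\le\frac12$. The weights $\pi_k=e^{a(1/2-z_k)}$ therefore lie in $[1,\frac43]$, and

$$\pi_{k+1}(1-ac_k)\le e^{a(1/2-z_{k+1}-c_k)}\le e^{-u}\pi_k.$$

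Let $X_k=\mathbb E[\pi_k\phi_k]$ and $Y_k=\frac{2\eta}\theta\mathbb E\|\xi_k\|^2$. Multiplying (12) by $\pi_{k+1}$ and taking expectations gives

$$X_{k+1}\le e^{-u}X_k-\frac{\mathbb E\|s_k\|^2}{8\eta}+\frac\theta2Y_k. \tag{13}$$

*The momentum error.* We use the standard moving-average recursion (see [16]):

$$\xi_{k+1}=(1-\theta)\big(\xi_k+\nabla F(w_k)-\nabla F(w_{k+1})\big)+\theta\big(g_{k+1}-\nabla F(w_{k+1})\big).$$

The first term is determined by $S_0,\dots,S_k$. By convexity of the squared norm, its squared norm is at most $(1-\theta)\|\xi_k\|^2+\Lambda^2\|s_k\|^2/\theta$. The second term has conditional mean zero. Hence (11) gives

$$Y_{k+1}\le(1-\theta)Y_k+\frac{2\eta\Lambda^2}{\theta^2}\mathbb E\|s_k\|^2+8\eta\theta\beta\Lambda X_{k+1}+2\eta\theta\beta N. \tag{14}$$

The hypotheses imply $2\eta\Lambda^2/\theta^2\le1/(8\eta)$ and $8\eta\theta\beta\Lambda\le u/4$.

*Conclusion.* Put $W_k=X_k+Y_k$ and add (13) and (14). Both $e^{-u}$ and $1-\theta/2$ are at most $1-\frac{3u}4\le(1-\frac u4)(1-\frac u2)$. Dividing by $1-\frac u4\ge\frac{63}{64}$, we get

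$$W_{k+1}\le\Big(1-\frac u2\Big)W_k+\frac{128}{63}\eta\theta\beta N.$$

Since $u/2=\eta\lambda/(8Q)$, it follows that $W_k\le(1-u/2)^kW_0+17\theta Q\beta N/\lambda$. Finally $\mathbb E\phi_k\le W_k$, and (11) gives

$$W_0\le\frac43\phi_0+\frac\beta{2\Lambda}(4\Lambda\phi_0+N)\le4\phi_0+\frac{\beta N}{2\Lambda}.\qquad∎$$

### B.5 Proof of Theorem 2 and Corollary 1

We follow the virtual-iterate argument of [17, 18], with Lemma 5 in place of their per-step contraction assumption.

The points $x_k=w_k-\eta r_k$ satisfy $x_0=w_0$ and $x_{k+1}=x_k-\eta g_k$. Both $w_k$ and $r_k$ are determined by $S_0,\dots,S_{k-1}$, so

$$\mathbb E_k\|x_{k+1}-w_*\|^2=\|x_k-w_*\|^2-2\eta\nabla F(w_k)^T(w_k-w_*)+2\eta^2\nabla F(w_k)^Tr_k+\eta^2\mathbb E_k\|g_k\|^2.$$

Strong convexity gives

$$2\nabla F(w_k)^T(w_k-w_*)\ge2\phi_k+\lambda\|w_k-w_*\|^2\ge2\phi_k+\frac\lambda2\|x_k-w_*\|^2-\lambda\eta^2\|r_k\|^2.$$

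Young's inequality and smoothness give

$$2\eta\nabla F(w_k)^Tr_k\le\frac{\|\nabla F(w_k)\|^2}{2\Lambda}+2\Lambda\eta^2\|r_k\|^2\le\phi_k+2\Lambda\eta^2\|r_k\|^2.$$

With $D_k=\mathbb E\|x_k-w_*\|^2$, we obtain

$$D_{k+1}\le(1-\eta\lambda/2)D_k-\eta\,\mathbb E\phi_k+\eta^2\mathbb E\|g_k\|^2+3\Lambda\eta^3\mathbb E\|r_k\|^2. \tag{15}$$

The weights $\omega_k=(1-\eta\lambda/2)^{-(k+1)}$ satisfy $\omega_{k+1}/\omega_k\le e^{\eta\lambda}\le e^{1/(4Q)}$. Put $\tilde h=\eta+42\Lambda Q^2\eta^2$, and note that $\Lambda\tilde h\le\frac1{30}+\frac{42}{900}<\frac1{12}$. Multiply (15) by $\omega_k/\eta$, sum, and apply Lemma 5 and (11):

$$\sum_{k<K}\omega_k\mathbb E\phi_k\le\frac{D_0}\eta+\tilde h\sum_{k<K}\omega_k\big(6\Lambda\,\mathbb E\phi_k+\beta N\big).$$

Since $6\Lambda\tilde h\le\frac12$, Jensen's inequality yields

$$\mathbb E[F(\bar w_K)-F^*]\le\frac{2D_0}{\eta\sum_{k<K}\omega_k}+2\tilde h\beta N=\frac{\lambda D_0}{(1-\eta\lambda/2)^{-K}-1}+2\tilde h\beta N.$$

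Theorem 2 follows from $\lambda D_0\le2\phi_0$.

For the corollary, apply the theorem to

$$\tilde f_i(w)=f_i(w)-\big(\nabla f_i(w_0)-\nabla F(w_0)\big)^Tw.$$

These functions are convex and $\Lambda$-smooth, their average is $F$, and their batch gradients are the stated estimator. The vectors $\nabla\tilde f_i(w_*)$ are the centered versions of $\nabla f_i(w_*)-\nabla f_i(w_0)$. By Lemma 4, the constant $N$ for the $\tilde f_i$ is therefore at most $4\Lambda\phi_0$. The bound of Theorem 2 is then at most $\big(\frac2{e^{10/3}-1}+\frac23\big)\phi_0\le\frac34\phi_0$. ∎

### B.6 Proof of Theorem 3

Take $x_k$ as in B.5. Since $\|\nabla F(x_k)-\nabla F(w_k)\|\le\Lambda\eta\|r_k\|$,

$$2\nabla F(x_k)^T\nabla F(w_k)\ge\|\nabla F(w_k)\|^2-\Lambda^2\eta^2\|r_k\|^2.$$

Smoothness then gives

$$\mathbb E_kF(x_{k+1})\le F(x_k)-\frac\eta2\|\nabla F(w_k)\|^2+\frac{\Lambda^2\eta^3}2\|r_k\|^2+\frac{\Lambda\eta^2}2\mathbb E_k\|g_k\|^2.$$

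Sum over $k<K$, and apply Lemma 5 with $\omega_k=1$ together with Assumption 3. With $T=\sum_{k<K}\mathbb E\|\nabla F(w_k)\|^2$, this gives

$$T\le\frac{2(F(w_0)-\hat F)}\eta+h(K\gamma^2+\nu T).$$

The claim follows from $\nu h\le\frac12$. ∎

### B.7 Proof of Theorem 4

Here $F\ge0=F^*$, so it suffices to bound the contribution of one sequence of batches.

*Large learning rates.* Take $d=1$, $n=2$ and $w_0=1$. If $\alpha>2$, let $A_1=A_2=1$, so that $w_k=(1-\alpha)^k$ diverges.

If $\rho^{-5}<\alpha\le2$, let $A_1=\rho^{-3}$ and $A_2=\rho^3$. In one dimension, $H_k$ is the reciprocal of the previously sampled curvature. Along the draws $1,2,1,2,\dots$ we have $w_1\ne0$. Each further two draws have probability $\frac14$ and multiply $|w|$ by

$$|1-\alpha\rho^6|\,|1-\alpha\rho^{-6}|\ge(\rho-1)/2>2.$$

So the expected gap is unbounded.

From now on $\rho^{-m}\le\alpha\le\rho^{-5}$. We build a cycle of $2m$ draws that creates a large eigenvalue, takes one long step, and then clears the memory.

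*The components.* Let $e_*,e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+2}$, and put $a=1-\alpha/2\in[\frac12,1]$. For $0\le j\le m$ let

$$\hat w_j=e_*+a\sum_{i=0}^je_i+\sum_{i=j+1}^me_i.$$

For $1\le j\le m$ let

$$u_j=\rho e_{j-1}+(\tfrac12-\rho a)e_*,\qquad q_j=e_j-u_j,\qquad A_j=q_jq_j^T+u_ju_j^T+\rho^2\Pi_j,$$

where $\Pi_j$ is the orthogonal projector onto $\{e_j,\hat w_{j-1}\}^\perp$. We have $u_j^Te_j=0$, $\|u_j\|^2\le2\rho^2$ and $u_j^T\hat w_{j-1}=q_j^T\hat w_{j-1}=\frac12$. Hence

$$A_je_j=q_j,\qquad A_j\hat w_{j-1}=\tfrac12e_j,\qquad\|A_j\|\le1+5\rho^2\le\rho^3. \tag{16}$$

For the lower spectral bound, suppose $x^TA_jx\le1$ and write $x=\Pi_jx+t_1e_j+t_2(\hat w_{j-1}-e_j)$. Then

$$\|\Pi_jx\|\le1/\rho,\qquad|t_1|=|q_j^Tx+u_j^Tx|\le2,\qquad|t_2|=2|u_j^Tx-u_j^T\Pi_jx|\le5.$$

So $\|x\|\le3+5\sqrt{m+1}\le\rho$, which shows that $A_j\succeq\rho^{-2}I$.

Start at $w_0=\hat w_0$. The cycle draws $A_1,\dots,A_m$ and then draws the identity matrix $m$ times.

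*The first $m$ steps.* For $0\le i\le j\le m$ put

$$B_{i,j}=I+\sum_{l=i+1}^j(q_lq_l^T-e_le_l^T).$$

For $i<j$ we have $B_{i,j-1}e_j=e_j$ and $q_j^Te_j=1$. By (9), applying the pairs $(e_l,q_l)$, $l=i+1,\dots,j$, to $I$ produces $B_{i,j}^{-1}$. Rescaling a pair does not change its update.

Induction with (16) now shows that, for $1\le j\le m$, the step $s_{j-1}$ equals $-\frac\alpha2e_j$, the stored pair is a multiple of $(e_j,q_j)$, and $w_j=\hat w_j$.

*The long step.* Write

$$B=B_{0,m}=e_*e_*^T+e_0e_0^T+\sum_{j=1}^mq_jq_j^T,\qquad H=H_m=B^{-1}.$$

The vector $z=\sum_{j=0}^m\rho^je_j$ is orthogonal to every $q_j$, so $z^TBz=1$. By Cauchy–Schwarz, $w_m^THw_m\ge(w_m^Tz)^2\ge\rho^{2m}/4$. Since $w_{m+1}=w_m-\alpha Hw_m$ and $\|w_m\|^2\le\|w_0\|^2\le m+2$,

$$\frac{\|w_{m+1}\|}{\|w_0\|}\ge\frac{|w_m^Tw_{m+1}|}{m+2}\ge\frac{\rho^m/4-(m+2)}{m+2}\ge\frac{\rho^m}{8(m+2)}. \tag{17}$$

*The remaining $m-1$ steps.* We show that these steps cannot undo (17).

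First let $x\perp w_m$ with $x^TBx\le1$. Then $|x_*|\le1$ and $|q_j^Tx|\le1$, so $|x_{j-1}|\le|x_j|/\rho+2$ for $1\le j\le m$. Put $T=\sum_{j=0}^{m-1}|x_j|$. Orthogonality to $w_m$ gives $|x_m|\le T+2$, and therefore $T\le(2T+2)/\rho+2m$. It follows that $T\le4m+1$ and $\|x\|\le8m+5$.

Let $P$ be the orthogonal projector onto $s_m^\perp=(Hw_m)^\perp$. For a unit vector $v$ in this subspace, $x=Hv$ is orthogonal to $w_m$. Hence

$$v^THv\le\|x\|\le(8m+5)(x^TBx)^{1/2}=(8m+5)(v^THv)^{1/2},$$

and so $\|PHP\|\le(8m+5)^2$.

Now fix $1\le i\le m-1$. The matrix $e_*e_*^T+e_0e_0^T+\sum_{l=1}^iq_lq_l^T$ is supported on the coordinates $*,0,\dots,i$ and has norm at most $3m\rho^2$. Thus $B\preceq3m\rho^2B_{i,m}$, and

$$\|PB_{i,m}^{-1}P\|\le3m\rho^2(8m+5)^2\le\rho^4.$$

The matrix $H_{m+i}$ arises from $B_{i,m}^{-1}$ by $i$ updates with $y=s$, the first of which uses $s_m$. Such an update maps $X$ to $P_sXP_s+I-P_s$, where $P_s$ projects onto $s^\perp$. Consequently $\|H_{m+i}\|\le\rho^4$, and $\|w_{m+i+1}\|\ge(1-1/\rho)\|w_{m+i}\|$. Together with (17) and $(1-1/\rho)^{m-1}\ge\frac12$, this gives

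$$\zeta:=\frac{\|w_{2m}\|}{\|w_0\|}\ge\frac{\rho^m}{16(m+2)}\ge\rho^{m-1}.$$

*Repeating the cycle.* At time $2m$, all stored pairs have $y=s$. Such pairs fix $I$ and are applied before any newer pair, so the method continues as if its memory were empty.

Let $R$ be an orthogonal reflection, or the identity, with $Rw_0=w_{2m}/\zeta$. The full list of components is

$$A_1,\dots,A_m,\qquad RA_1R,\dots,RA_mR,\qquad I.$$

On homogeneous quadratics, the method commutes with orthogonal changes of variables and with rescaling of $w$. Running the cycle with the matrices $RA_jR$ therefore leads from $w_{2m}=\zeta Rw_0$ to $w_{4m}=\zeta Rw_{2m}=\zeta^2w_0$.

Alternating the two cycles gives $\|w_{2mt}\|=\zeta^t\|w_0\|$ with probability at least $(2m+1)^{-2mt}\ge\rho^{-mt}$. Hence

$$\mathbb E\,F(w_{2mt})\ge\tfrac12\rho^{-3}\rho^{(m-2)t}\|w_0\|^2\longrightarrow\infty.\qquad∎$$

### B.8 Proof of Theorem 5

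The second Wolfe condition gives $y_i^Ts_i\ge(1-\delta_2)(-v_i^Ts_i)>0$. Cocoercivity of $\nabla F$ gives $\ell_i\le\Lambda$. Put $t_i=s_i^TH_i^{-1}s_i/y_i^Ts_i$. The first Wolfe condition yields the standard one-step estimate (compare [14, Lemma 2.1])

$$\phi_i-\phi_{i+1}\ge\delta\,\frac{(v_i^Ts_i)^2}{y_i^Ts_i}=\delta\,t_i\,v_i^TH_iv_i. \tag{18}$$

*Part (i).* Lemma 1 with $j=0$ and $\tau=\Sigma$ gives $\prod_{i<k}\big((1+\Sigma\Lambda)t_i\big)\ge1$. Let $\mu_1$ be as in (10) with $\hat\Lambda=\Lambda$. The AM–GM inequality gives

$$\mu_1\sum_{i<k}t_i\ge k/C.$$

In the convex case, $\phi_i\le D\|v_i\|$. As long as $\phi_{i+1}>0$, (18) gives

$$\frac1{\phi_{i+1}}-\frac1{\phi_i}\ge\frac{\phi_i-\phi_{i+1}}{\phi_i^2}\ge\frac{\delta\mu_1t_i}{D^2}.$$

Summing proves the first claim. In the strongly convex case, $\|v_i\|^2\ge2\lambda\phi_i$, so $\phi_{i+1}\le e^{-2\delta\lambda\mu_1t_i}\phi_i$. Multiplying proves the second.

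*Part (ii).* Now $\ell_i\in[\lambda,\Lambda]$. Apply Lemma 1 with $j=0$ and $\tau=(\lambda\Lambda)^{-1/2}$. Put $x_i=\tau\ell_i\in[\kappa^{-1/2},\kappa^{1/2}]$ and $L=1+\sqrt\kappa$. From $G_0\succeq\tau I$ and (6),

$$\frac{s_0^TG_0^{-1}s_0}{y_0^Ts_0}\le\sqrt\kappa,\qquad\frac{s_i^TG_i^{-1}s_i}{y_i^Ts_i}\le\max\{1,1/x_{i-1}\}\,t_i\quad(i\ge1).$$

Since $(1+x_i)\max\{1,1/x_i\}\le L$, inequality (7) gives $L^2\prod_{i=1}^{k-1}(Lt_i)\ge1$. Using $x\ge1+\ln x$,

$$\sum_{i=1}^{k-1}t_i\ge\frac{k-1-2\ln L}L\ge\frac k{2\sqrt\kappa}-2.$$

For $i\ge1$, (10) gives $H_i\succeq I/((m+1)\Lambda)$. By (18) and $\phi_1\le\phi_0$,

$$\phi_k\le\exp\Big(-\frac{2\delta}{(m+1)\kappa}\Big(\frac k{2\sqrt\kappa}-2\Big)\Big)\phi_0.$$

Finally $\exp\big(4\delta/((m+1)\kappa)\big)\le e^{1/2}<2$. ∎
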